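# Exact representation of polynomials by neural networks of bounded width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multilayer perceptron networks with real weights, $d$ inputs, $d'$ outputs and a polynomial node function of degree $r\ge 2$ are known to be dense in the continuous functions when $d+d'+2$ nodes are allowed in each layer. We ask how many nodes are needed to obtain every polynomial exactly. The answer lies between $2d$ and $r(d+d')$, and for almost every node function it exceeds $r/10$. For such a node function, networks with at most $r/10$ nodes in each layer, of any depth, represent no nonaffine polynomial with rational coefficients. The polynomials of degree at most $N$ that they do represent form a set of dimension $O(\log N)$.

*Keywords:* Neural network; Width; Polynomial; Lower bound; Waring's problem

## 1. Introduction and statement of results

This note concerns the number of nodes per layer that a multilayer perceptron (MLP) network needs if it is to represent polynomials exactly. Gripenberg [7] proved that $d+d'+2$ nodes are enough to approximate all continuous maps from $\mathbb R^d$ to $\mathbb R^{d'}$ on compact sets, for any nonaffine node function $\sigma$ of class $\mathscr C^2$. His proof assembles a given polynomial from difference quotients of $\sigma$, and it allows $\sigma$ itself to be a polynomial. In that case the networks are polynomials too, so one may hope to strengthen density to equality. We show that this can be done with a bounded number of nodes, but that for almost every $\sigma$ the bound must grow linearly with $r=\deg\sigma$.

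For approximation, the hypothesis and the number of nodes in [7] have since been reduced, see [9,14] and their references. Those bounds do not depend on $r$. Exact representations by networks with rectified powers as node functions are constructed in [11]. In [10] it is shown, for $\sigma(t)=t^r$ and networks without thresholds, that a layer of $2d-2$ nodes prevents sufficiently deep networks from producing all forms of the corresponding degree. Our bound $2d$ is a version of this for arbitrary polynomial node functions.

Our main concern is the dependence on $r$. The difficulty is that the hidden layers may carry polynomials of arbitrarily high degree which cancel in the output, so counting parameters is not enough. For $\sigma(t)=t^r$ this leads to Waring's problem for polynomials. The Wronskian argument of Newman and Slater [13] gives a lower bound of order $\sqrt r$ for that problem; see [8] for a survey and [6] for an application to networks. We know of no earlier lower bound of larger order, valid for all depths, for any node functions of degree $r$. We obtain one by differentiating with respect to the coefficients of $\sigma$, an idea taken from the work of Clemens [3] and Ein [4] on generic hypersurfaces, and combining this with an estimate for real power sums.

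**Definition 1.** As in [7], $MLP(d,d',\sigma,k,L)$ denotes the set of maps
$$A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1:\mathbb R^d\to\mathbb R^{d'},$$
where the $A_j$ are real affine maps, every intermediate space is $\mathbb R^k$, and $\sigma$ acts componentwise. For $L=1$ these are the affine maps. We put
$$\mathscr N(d,d',\sigma,k)=\bigcup_{L\ge1}MLP(d,d',\sigma,k,L),$$
and let $w(d,d',\sigma)$ be the least $k$ for which this set contains all polynomial maps. A real polynomial $\sum_{\nu=0}^r s_\nu t^\nu$ is *generic* if $s_0,\dots,s_r$ are algebraically independent over $\mathbb Q$.

Almost every polynomial of degree $r$ is generic. By the Lindemann–Weierstrass theorem, $s_\nu=\exp(2^{\nu/(r+1)})$ gives an example. The degree of a polynomial map is the largest total degree of its components, and $\deg 0=-\infty$.

Our main result is the following.

**Theorem 2.** *Let $d,d'\ge1$, let $\sigma$ be generic of degree $r$, and let $1\le k\le r/10$. There are constants $c,C>0$, depending only on $d,d',k,r$, such that the following statements hold for all $L\ge2$ and $N\ge 2$.*

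(a) *Every nonconstant $\mathbf f\in MLP(d,d',\sigma,k,L)$ has a transcendental coefficient and satisfies*
$$(r-9k+2)^{L-1}\le\deg\mathbf f\le r^{L-1}.$$

(b) *The members of $\mathscr N(d,d',\sigma,k)$ of degree at most $N$ form a semialgebraic set of dimension at most $C\log N$.*

(c) *Some $1$-Lipschitz function on $[0,1]^d$ has uniform distance at least $c(\log N)^{-2/d}$ from every member of $\mathscr N(d,1,\sigma,k)$ of degree at most $N$.*

Thus, if $\sigma$ is generic and $r\ge10(d+d'+2)$, the dense class of [7] consists of polynomials but contains no quadratic one. Statement (c) should be compared with Jackson's theorem, by which the set of all polynomials of degree at most $N$ gives the error $O(1/N)$.

The next theorem shows that the restriction on $k$ has the right order in $r$.

**Theorem 3.** *Let $d,d'\ge1$ and let $\sigma$ be a real polynomial of degree $r\ge2$.*

(a) *One has $\max\{2d,d'\}\le w(d,d',\sigma)\le r(d+d')$.*

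(b) *If $\sigma$ is generic, then $w(d,d',\sigma)>r/10$.*

(c) *If $\sigma(t)=t^r+\tau(t)$, where $\tau$ is generic of degree $n$ and $1\le n<r$, then*
$$n/10<w(d,d',\sigma)\le(n+1)\max\{d+d',3\}.$$

For fixed dimensions, $w$ is therefore of order $r$ when $\sigma$ is generic, and every order between $1$ and $r$ occurs for suitable $\sigma$. For fixed $\sigma$ it is of order $d+d'$, and for quadratic $\sigma$ one has $2d\le w(d,1,\sigma)\le2d+2$.

We do not know whether the product $r(d+d')$ is the right order for generic $\sigma$ when both factors grow. The proof of Theorem 2 uses both the genericity of $\sigma$ and the fact that the weights are real. It gives no new bound for $\sigma(t)=t^r$.

## 2. Proof of Theorem 2

We begin by showing that the degrees of a real power sum with $\kappa$ terms increase regularly, apart from at most $\kappa-1$ exceptions.

**Lemma 4.** *Let $\beta_1,\dots,\beta_\kappa\in\mathbb R[x]$ be distinct, with positive leading coefficients and degrees $\delta_1\le\dots\le\delta_\kappa$. Let $\gamma_1,\dots,\gamma_\kappa\in\mathbb R[x]$ with $\gamma_\kappa\ne0$, and put*
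$$b_j=\sum_{i=1}^\kappa\gamma_i\beta_i^{\,j},\qquad E=\sum_{i<\kappa}\bigl(\delta_\kappa-\deg(\beta_\kappa-\beta_i)\bigr).$$
*Then all but at most $\kappa-1$ integers $u\ge0$ satisfy both*
$$\deg b_u\ge\deg\gamma_\kappa+u\delta_\kappa-E\tag{1}$$
*and*
$$\deg b_u\ge\deg b_j+(u-j)\delta_1,\qquad 0\le j<u.\tag{2}$$

**Proof.** It is enough to find such a $u$ in every set $S=\{j_1<\dots<j_\kappa\}$ of nonnegative integers. Define
$$\Delta(S)=\det\bigl(\beta_i^{\,j_l}\bigr)_{i,l=1}^{\kappa},\qquad h(S)=\sum_{l=1}^\kappa j_l\delta_l.$$
Define $\Delta'$ and $h'$ in the same way for sets of $\kappa-1$ integers, using $\beta_1,\dots,\beta_{\kappa-1}$.

The quotient of $\Delta(S)$ by $\prod_{i<l}(\beta_l-\beta_i)$ is a Schur polynomial in $\beta_1,\dots,\beta_\kappa$. This polynomial has nonnegative coefficients and contains the monomial $\prod_l\beta_l^{\,j_l-l+1}$, whose exponent vector majorizes those of all its other monomials [12, Chapter I, Sections 3, 5 and 6]. Since the $\delta_l$ are nondecreasing, that monomial has the largest degree in $x$. The leading coefficients of the $\beta_i$ are positive, so the terms of largest degree cannot cancel. Hence
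$$\deg\Delta(S)=h(S)+\sum_{i<l}\deg(\beta_l-\beta_i)-\sum_l(l-1)\delta_l.\tag{3}$$

For $s\in S$ put $\varphi(s)=h(S)-h'(S\setminus\{s\})$. Then
$$\varphi(j_\kappa)=j_\kappa\delta_\kappa,\qquad\varphi(j_{l+1})-\varphi(j_l)=(j_{l+1}-j_l)\delta_l,\tag{4}$$
and in particular $\varphi(s)\ge s\delta_\kappa$. We choose $u\in S$ so that $\deg b_u-\varphi(u)$ is as large as possible.

By Cramer's rule,
$$\gamma_\kappa=\sum_{s\in S}\pm\frac{\Delta'(S\setminus\{s\})}{\Delta(S)}\,b_s.$$
By (3) and its analogue for $\Delta'$, the rational function multiplying $b_s$ has degree $E-\varphi(s)$. Thus $\deg\gamma_\kappa\le\deg b_u-\varphi(u)+E$, and (1) follows.

Now let $0\le j<u$. If $j\in S$, then (2) follows from (4) and the choice of $u$. If $j\notin S$, Cramer's rule gives
$$b_j=\sum_{s\in S}\pm\frac{\Delta\bigl((S\setminus\{s\})\cup\{j\}\bigr)}{\Delta(S)}\,b_s.\tag{5}$$
For real $z$, let $H_s(z)$ be the value of $h$ after $s$ has been replaced by $z$ and the resulting $\kappa$ numbers have been put in nondecreasing order. By (3), the factor multiplying $b_s$ in (5) has degree $H_s(j)-H_s(s)$.

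The function $H_s$ is continuous and piecewise linear, and all its slopes are at least $\delta_1$. Therefore
$$H_s(j)\le H_s(u)-(u-j)\delta_1.$$
On the interval $(j_l,j_{l+1})$ its slope is $\delta_l$ if $s\le j_l$, and $\delta_{l+1}$ if $s\ge j_{l+1}$. Comparison with (4) gives
$$H_s(u)-H_s(s)\le\varphi(u)-\varphi(s),$$
both when $u\ge s$ and when $u<s$. Each term in (5) thus has degree at most
$$\deg b_s-\varphi(s)+\varphi(u)-(u-j)\delta_1\le\deg b_u-(u-j)\delta_1.$$
This proves (2). $\square$

Next we limit the cancellation that can take place in one layer. The hypothesis is slightly weaker than genericity, in order to cover Theorem 3(c) as well.

**Proposition 5.** *Let $\sigma(t)=\sum_{\nu=0}^r s_\nu t^\nu$ be a real polynomial, and let $n\le r$. Suppose that $s_0,\dots,s_n$ are algebraically independent over $\mathbb Q$ and that any remaining coefficients are rational. Let $1\le k\le n/10$, let $g_1,\dots,g_k$ be distinct nonconstant real polynomials in $d$ variables, and put $m=\max_i\deg g_i$. If $c_0\in\mathbb R$ and $c_1,\dots,c_k\in\mathbb R\setminus\{0\}$, then in*
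$$f=c_0+\sum_{i=1}^k c_i\sigma(g_i)\tag{6}$$
*some monomial of degree at least $(n-9k+2)m$ has a transcendental coefficient. In particular,*
$$\deg f\ge(n-9k+2)m.$$

A loss proportional to $k$ is unavoidable when $n=r$, because the difference of order $k-1$ of $\sigma$ has $k$ terms and degree $r-k+1$.

**Proof.** We first reduce to one variable. Choose $\mathbf a,\mathbf b\in\mathbb Q^d$ so that the numbers $g_i(\mathbf a)$ are distinct and none of the leading homogeneous parts of the $g_i$ vanishes at $\mathbf b$. The polynomials $g_i(\mathbf a+x\mathbf b)$ are then distinct and have the same degrees as the $g_i$. The coefficient of $x^j$ in $f(\mathbf a+x\mathbf b)$ is a rational linear combination of coefficients of $f$ belonging to monomials of degree at least $j$. We may therefore assume that $d=1$.

Put
$$p_\nu=\sum_{i=1}^k c_ig_i^\nu.$$
We claim that there is a set $J\subset\{n-8k+1,\dots,n\}$ with $3k+1$ elements such that
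$$\deg p_\nu\ge(n-9k+2)m,\qquad|\deg p_\nu-\deg p_{\nu'}|\ge m\tag{7}$$
for all distinct $\nu,\nu'\in J$.

Suppose that $\deg g_1=m$. Let $\beta_1,\dots,\beta_\kappa$ be the distinct squares $g_i^2$ with $\deg g_i\ge m/2$, ordered by degree and with $\beta_\kappa=g_1^2$. For $\varepsilon\in\{0,1\}$ put
$$\gamma_l=\sum_{i:\,g_i^2=\beta_l}c_ig_i^{\varepsilon}.$$
Then $\gamma_\kappa=(c_1+(-1)^\varepsilon c')g_1^\varepsilon$, where $c'=c_i$ if some $g_i$ equals $-g_1$, and $c'=0$ otherwise. Since $c_1\neq0$, we can fix $\varepsilon$ so that $\gamma_\kappa\ne0$.

In the notation of Lemma 4 we now have $\deg\gamma_\kappa=\varepsilon m$, $\delta_1\ge m$ and $\delta_\kappa=2m$. If $g_i\ne\pm g_1$, then both factors of $(g_1-g_i)(g_1+g_i)$ are nonzero and at least one has degree $m$. Hence $E\le(k-1)m$.

Exactly $4k$ of the numbers $n-8k+1,\dots,n$ have the form $\nu=2u+\varepsilon$. By Lemma 4 we can select $3k+1$ of them for which $u$ satisfies (1) and (2), and these form $J$. Every $\nu\in J$ exceeds $2k$, so (1) gives
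$$\deg b_u\ge(\nu-k+1)m>\nu m/2.$$
The difference $p_\nu-b_u$ involves only those $g_i$ whose degree is less than $m/2$. Consequently $\deg p_\nu=\deg b_u$. The first inequality in (7) now follows from $\nu\ge n-8k+1$, and the second from (2). This proves the claim.

Let $F\subset\mathbb R$ be the field generated by the $c_i$ and the coefficients of $\sigma,g_1,\dots,g_k$. Extend $s_0,\dots,s_n$ to a transcendence basis of $F$ over $\mathbb Q$. In characteristic zero, derivations extend to algebraic extensions, so $\partial/\partial s_\nu$ extends to a derivation $\partial_\nu$ of $F$. It vanishes on the algebraic numbers in $F$. Acting on coefficients, it becomes a derivation of $F[x]$ which does not increase degrees. Applying it to (6), we get
$$q_\nu:=\partial_\nu f-\partial_\nu c_0-p_\nu=\sum_{i=1}^k\Bigl((\partial_\nu c_i)\,\sigma(g_i)+c_i(\partial_\nu g_i)\,\sigma'(g_i)\Bigr).\tag{8}$$

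Suppose that all coefficients of $f$ in degrees at least $(n-9k+2)m$ are algebraic. Then $\partial_\nu f-\partial_\nu c_0$ has degree less than $(n-9k+2)m$, and so $\deg q_\nu=\deg p_\nu$ for $\nu\in J$. By (7), the $(3k+1)m$ polynomials
$$x^aq_\nu,\qquad \nu\in J,\quad0\le a<m,$$
are nonzero and have distinct degrees. Hence they are linearly independent over $\mathbb R$. By (8) they all belong to the space
$$\Bigl\{\sum_{i=1}^k\bigl(P_i\,\sigma(g_i)+Q_i\,\sigma'(g_i)\bigr):\ P_i,Q_i\in\mathbb R[x],\ \deg P_i<m,\ \deg Q_i<2m\Bigr\},$$
whose dimension is at most $3km$. This contradiction proves the proposition. $\square$

We can now prove Theorem 2. Put $\rho=r-9k+2$, so that $\rho\ge3$. For a given network, let $V_0$ be the space of affine functions of the input, and let $V_j$ be spanned by the constants and the outputs of hidden layer $j$. Every member of $V_j$ has degree at most $r^j$.

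Let $j\ge1$ and let $f\in V_j$ be nonconstant. Combine nodes with equal inputs, absorb constant nodes into $c_0$, and discard terms with coefficient zero. This puts $f$ in the form (6), with between $1$ and $k$ terms and with distinct nonconstant $g_i\in V_{j-1}$. By Proposition 5 with $n=r$, the polynomial $f$ has a transcendental coefficient and $\deg f\ge\rho\max_i\deg g_i$. By induction, $\deg f\ge\rho^j$. The outputs of the network lie in $V_{L-1}$, so (a) follows.

Put $\Lambda=1+\log N$. By (a), every member of $\mathscr N(d,d',\sigma,k)$ of degree at most $N$ belongs to $MLP(d,d',\sigma,k,L)$ for some $L\le\Lambda$; the constants are obtained with $L=1$. Each of these finitely many classes is the image of its parameter space under a polynomial map. The number of parameters is at most $C_1\Lambda$, where $C_1$ depends only on $d,d',k$. Statement (b) follows from the Tarski–Seidenberg theorem and the fact that a polynomial map does not increase dimension [2, Chapter 2].

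For (c) we use the counting method of Warren [15]. His theorem states that $M$ real polynomials of degree at most $D$ in $p\le M$ variables produce at most $(4eDM/p)^p$ sign vectors in $\{-1,1\}^M$. At a fixed input, the output of a network with $L$ layers is a polynomial of degree at most $r^L$ in the parameters. Consider the $M=\ell^d$ points of the grid $\{1/\ell,2/\ell,\dots,1\}^d$. If $M\ge C_1\Lambda$, the scalar networks with $L\le\Lambda$ produce at most
$$\Lambda\,(4e\,r^\Lambda M)^{C_1\Lambda}$$
such sign vectors on the grid.

Take $\ell=\lceil(C_2\Lambda^2)^{1/d}\rceil$ with $C_2\ge \max\{1,C_1\}$. The logarithm of the last bound is then at most $C_3(1+\log C_2)\Lambda^2$, where $C_3$ is independent of $C_2$ and $N$. For a sufficiently large $C_2$ this is less than $M\log2$, so some sign vector is missed. Assign the values $\pm1/(2\ell)$ to the grid points according to that vector, and extend them to a $1$-Lipschitz function on the cube. This function has distance at least $1/(2\ell)$ from all the networks in question. This gives (c) and completes the proof of Theorem 2.

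## 3. Proof of Theorem 3

We treat the lower bounds first. The polynomial $x_1^2$ is not affine and has rational coefficients. By Proposition 5, applied to the last hidden layer, it cannot be an output if $k\le r/10$ in case (b), or if $k\le n/10$ in case (c). Furthermore, the polynomials $x_1^2,\dots,x_1^{d'+1}$ are linearly independent modulo constants, so a network with these outputs has $k\ge d'$.

Suppose now that $k\le2d-1$. It suffices to find a scalar polynomial that is not represented. Write the first hidden layer as
$$\Phi_\theta(\mathbf x)=\bigl(\sigma(\lambda_i(\mathbf x)+\alpha_i)\bigr)_{i=1}^k,$$
where the $\lambda_i$ are linear forms and $\theta\in\mathbb R^{k(d+1)}$ collects the parameters. The output $f$ is a polynomial in the components of $\Phi_\theta$, and therefore
$$\Phi_\theta(\mathbf x)=\Phi_\theta(\mathbf y)\ \Longrightarrow\ f(\mathbf x)=f(\mathbf y),\qquad\mathbf x,\mathbf y\in\mathbb C^d.\tag{9}$$

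Number the forms so that $\lambda_1,\dots,\lambda_\mu$ is a basis of their span. There is a vector $\mathbf v\ne0$ with $\lambda_i(\mathbf v)=0$ for all $i>\mu$. Indeed, if $\mu<d$, all the forms have a common null vector, and if $\mu=d$, there are only $k-d<d$ conditions.

For each positive integer $t$ and each $i\le\mu$, the polynomial $\sigma(z+t\lambda_i(\mathbf v))-\sigma(z)$ either vanishes identically or has degree $r-1\ge1$. Let $z_i$ be a complex zero of it, and choose $\mathbf x_t\in\mathbb C^d$ with $\lambda_i(\mathbf x_t)+\alpha_i=z_i$ for $i\le\mu$. Then
$$\Phi_\theta(\mathbf x_t+t\mathbf v)=\Phi_\theta(\mathbf x_t).$$

The pairs $\{\mathbf x_t,\mathbf x_t+t\mathbf v\}$ are all different. We can therefore select $M=k(d+1)+1$ of them so that each contains a point not occurring in the earlier ones. Complex polynomials of degree at most $2M$ take arbitrary values at $2M$ points, so (9) imposes at least $M$ independent linear conditions on them.

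Let $D$ be the dimension of the space of real polynomials of degree at most $2M$. For each $\theta$, those satisfying (9) form a subspace of dimension at most $D-M$. The set of pairs $(\theta,f)$ satisfying (9) is semialgebraic by the Tarski–Seidenberg theorem, and its dimension is at most $k(d+1)+D-M=D-1$. Its projection to the space of polynomials thus has measure zero, and so does the subspace of affine functions. Almost every polynomial of degree at most $2M$ is consequently missing from $\mathscr N(d,1,\sigma,k)$. Hence $w(d,d',\sigma)\ge2d$.

For the upper bounds we store the inputs and partial sums as in [7], but use a group of nodes for each stored number. Suppose that
$$t=c_0+\sum_{i=1}^qc_i\sigma(a_it+b_i),\qquad t\in\mathbb R,\tag{10}$$
with real constants and $a_1\ne0$. Put $R=\max\{d+d',3\}$. We shall prove that
$$w(d,d',\sigma)\le qR.\tag{11}$$
The commutator used below is the one in [1] and in Derksen's theorem on tame automorphisms [5, Section 5.2].

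The set $\mathscr G=\mathscr N(R,R,\sigma,qR)$ contains the affine maps and is closed under composition. By (10), a layer with the nodes $\sigma(a_iy_l+b_i)$ can reproduce $\mathbf y\in\mathbb R^R$ while adding any multiple of $\sigma(a_1y_1+b_1)$ to $y_2$. After conjugation by an affine change of $y_1$, it can instead add any multiple of any translate of $\sigma(y_1)$.

The differences of $\sigma$ of orders $0,\dots,r-1$ have degrees $r,\dots,1$. Therefore
$$\operatorname{span}\{1,\sigma(t),\sigma(t+1),\dots,\sigma(t+r-1)\}=\operatorname{span}\{1,t,\dots,t^r\}.\tag{12}$$
By composition we can thus add $y_1^2$ to $y_2$. A linear change of coordinates now shows that, for $j=2$,
$$\bigl(\mathbf y\mapsto\mathbf y+\lambda(\mathbf y)^j\,\mathbf v\bigr)\in\mathscr G\quad\text{whenever $\lambda$ is a linear form and }\lambda(\mathbf v)=0.\tag{13}$$
For $j=0,1$ these maps are affine.

Suppose that (13) holds for some $j\ge2$. Since $4y_1y_2=(y_1+y_2)^2-(y_1-y_2)^2$, the following four operations belong to $\mathscr G$:
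$$y_3\leftarrow y_3-y_1y_2,\qquad y_2\leftarrow y_2+y_1^j,\qquad y_3\leftarrow y_3+y_1y_2,\qquad y_2\leftarrow y_2-y_1^j.$$
Performed in this order, they add $y_1^{j+1}$ to $y_3$ and leave the other coordinates unchanged. A linear change of coordinates gives (13) for $j+1$, and hence (13) holds for all $j$.

Every polynomial in $\mathbf x\in\mathbb R^d$ is a linear combination of powers of linear forms. Starting from $(\mathbf x,\mathbf 0)\in\mathbb R^R$, we can therefore use (13) to place any prescribed polynomials in coordinates $d+1,\dots,d+d'$, and then project onto those coordinates. This proves (11).

By (12), an identity (10) always exists with $q=r$. This gives the upper bound in (a) when $d+d'\ge3$. If $d=d'=1$, apply (12) to $x+y$ and to $x-y$. One layer of $2r$ nodes then computes $(x,y)\mapsto(x,xy+c)$ for any $c\in\mathbb R$, and Horner's scheme yields every polynomial in $x$.

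Finally, in case (c) the nonconstant terms of $\sigma$ have the exponents $\nu=1,\dots,n,r$. The matrix $(2^{i\nu})$, with $0\le i\le n$ and these values of $\nu$, is an invertible Vandermonde matrix. Hence $t$ is a linear combination of $1,\sigma(t),\sigma(2t),\dots,\sigma(2^nt)$. Thus (11) holds with $q=n+1$, and Theorem 3 is proved.
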